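\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Act}{\mathsf{Act}}
\newcommand{\tr}[1]{\xrightarrow{#1}}
\newcommand{\may}[1]{\langle #1\rangle}
\newcommand{\Lmu}{\mathcal{L}_\mu^2}
\newcommand{\HM}{\mathcal{H}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\suc}{\mathrm{succ}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\Top}{\mathsf{Top}}
\newcommand{\red}{\rightsquigarrow}
\newcommand{\cov}{\trianglelefteq}
\newcommand{\eps}{\varepsilon}

\title{Process Congruences in the Two-Dimensional $\mu$-Calculus}
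\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lange, Lozes and Vargas Guzm\'an define process equivalences by fixed formulas of a two-dimensional
fixpoint logic. They use higher-order functions for the trace-like equivalences and none for the
simulation-like ones. We ask how much of a trace-like equivalence a compositional relation can capture
if its formula has to do without such functions.

We consider finite-state processes over at least two actions, and congruences for finite-state
contexts, which can be built from parallel composition and renaming. Among the congruences definable in
the two-dimensional $\mu$-calculus, the coarsest one inside trace equivalence is simulation equivalence.
Inside completed trace equivalence it is ready simulation equivalence, and inside possible-futures
equivalence it is 2-nested simulation equivalence. The pattern continues through the nested hierarchy.
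The proof uses no complexity-theoretic assumption, and neither symmetry nor transitivity.

Definability cannot be weakened to tractability. We construct polynomial-time congruences inside
possible-futures equivalence that are strictly coarser than 2-nested simulation equivalence, and show
that there is no coarsest one unless $\mathrm{PTIME}=\mathrm{PSPACE}$.
\end{abstract}

\section{Introduction}

A process equivalence says when one labelled transition system (LTS) may stand in for another. To be of
use in verification it should be \emph{compositional}, meaning that it survives when both processes are
placed in a larger system, and it should be possible to check it. The equivalences of the linear-time
branching-time spectrum \cite{vG01} differ widely in the cost of checking them.

Lange, Lozes and Vargas Guzm\'an \cite{LLV} check all of them with one method. They give each equivalence
a \emph{defining formula}, which holds of a pair of processes exactly when the two are equivalent, and
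run a model checker on it. Most of their formulas come from two templates. The template for
simulation-like equivalences has order~0. It belongs to the two-dimensional $\mu$-calculus $\Lmu$ and
yields polynomial-time algorithms. The template for trace-like equivalences uses recursive functions on
predicates and yields exponential-time algorithms.

Suppose that we want to establish a trace-like equivalence but are only willing to pay for order~0. Every
$\Lmu$ formula that implies the equivalence is a sound proof method, and there are many beyond the
template. A formula can look several steps ahead, nest fixpoints, or use one process as a counter while it
inspects the other. \emph{Can any such formula prove more equivalences than the simulation template does,
and still define a compositional relation?}

We show that none can, for finite-state processes over at least two actions and finite-state contexts.
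Each trace-like equivalence of \cite{LLV} contains a largest compositional relation definable in $\Lmu$,
and Fig.~\ref{fig:main} lists these relations. All entries follow from one statement,
Theorem~\ref{thm:main}. If a definable compositional relation preserves the \emph{conjunction-free}
formulas at some level of the nested hierarchy of Hennessy--Milner logic, then it preserves \emph{all}
formulas at that level. The relation need not be symmetric or transitive.

\begin{figure}[t]
\centering
\begin{tabular}{l|l}
equivalence & largest definable compositional relation in it\\
\hline\hline
trace & simulation equivalence\\
\hline
completed trace, failures, readiness, & ready simulation equivalence\\
failure trace, ready trace & \\
\hline
possible futures & 2-nested simulation equivalence\\
\hline
$n$-nested trace & $n$-nested simulation equivalence
\end{tabular}
\caption{The best compositional approximations in $\Lmu$.}
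\label{fig:main}
\end{figure}

The closest earlier results characterise the same relations by powerful operators. Ready simulation
equivalence is the coarsest congruence inside completed trace equivalence for the GSOS format \cite{BIM},
and 2-nested simulation equivalence plays this role for the pure tyft/tyxt format \cite{GV}. Those operators
observe a conjunction by copying their argument. Our contexts cannot copy, and trace equivalence is
itself a congruence for them. Here conjunction is forced by the existence of a defining formula. The
grouping of linear-time semantics under a simulation, as in Fig.~\ref{fig:main}, was developed on
axiomatic and observational grounds in \cite{FGPR}. Other theorems that range over all relations in a
part of the spectrum are the PTIME-hardness result of Sawa and Jan\v{c}ar \cite{SJ} and Valmari's
classification of linear-time congruences \cite{Val}. On the logical side, Lange \cite{Lan} separates the
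dimensions of the polyadic $\mu$-calculus at each level of fixpoint alternation. Bruse and Lange \cite{BL}
study undefinability in all dimensions, which for their examples would separate complexity classes.

Since trace-like equivalences are PSPACE-hard \cite{KS}, one may suspect that Fig.~\ref{fig:main} merely
reflects the polynomial cost of model checking. It does not. We construct a chain of polynomial-time
congruences inside possible-futures equivalence that are strictly coarser than 2-nested simulation
equivalence. Hence the third row becomes false if ``definable'' is replaced by ``decidable in polynomial
time''. Our lower bound comes from a limit on the information that a formula can pass between different
parts of a process.

Sect.~\ref{sec:proc} fixes the relations and contexts, and Sect.~\ref{sec:logic} recalls the logic.
Sect.~\ref{sec:pairs} represents Hennessy--Milner formulas by pairs of processes. Sect.~\ref{sec:elim}
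proves the main theorem, and Sect.~\ref{sec:ptime} constructs the polynomial-time congruences.
Sect.~\ref{sec:concl} lists open questions. An appendix defines the trace-like equivalences that we need.

\section{Process Equivalences and Contexts}
\label{sec:proc}

Let $\Act$ be a finite set of actions with two distinct elements $a,b$. The letters $c,d$ range over
$\Act$. A \emph{process} is a state of a finite LTS over $\Act$. We use the usual notation $0$, $c.P$ and
$P+Q$, and write $\sim$ for bisimilarity. The sets of traces and initial actions of $P$ are $T(P)$ and
$I(P)$. If $P\tr{t}P'$ for $t\in\Act^*$ then $P'$ is a \emph{$t$-derivative} of $P$.

We treat two hierarchies at once. In the \emph{plain} one $\HM_0=\emptyset$, and $\lesssim_0$ relates all
processes. In the \emph{ready} one $\HM_0=\{\may{c}\top : c\in\Act\}$, and $P\lesssim_0Q$ means
$I(P)\subseteq I(Q)$. In both, $\lesssim_{n+1}$ is the largest simulation contained in the converse of
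$\lesssim_n$, and $\HM_{n+1}$ consists of the Hennessy--Milner formulas
\[
\varphi\ ::=\ \top\ \mid\ \varphi\wedge\varphi\ \mid\ \may{c}\varphi\ \mid\ \neg\psi
\qquad(\psi\in\HM_n).
\]
The plain $\lesssim_n$ is the $n$-nested simulation preorder, and the ready $\lesssim_1$ is the ready
simulation preorder. The equivalences of these names are their \emph{kernels}, i.e.\ their intersections
with their converses. A relation $R$ \emph{preserves} $\varphi$ if $P\mathrel{R}Q$ and $P\models\varphi$
imply $Q\models\varphi$. By the standard Hennessy--Milner argument, $\lesssim_n$ is the largest relation
that preserves all of $\HM_n$, cf.\ \cite{GV,vG01}.

Contexts are transducers of actions, as in Larsen's work \cite{Lar}. A \emph{context} $K$ is a state of a
finite LTS with labels $\alpha/c$, where $\alpha\in\Act\cup\{\eps\}$. The transitions of the process
$K[P]$ are given by
\[
\frac{K\tr{\eps/c}K'}{K[P]\tr{c}K'[P]}
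\qquad\qquad
\frac{K\tr{d/c}K'\qquad P\tr{d}P'}{K[P]\tr{c}K'[P']}\ .
\]
A relation $R$ is \emph{compositional} if $P\mathrel{R}Q$ implies $K[P]\mathrel{R}K[Q]$ for all contexts
$K$. A \emph{congruence} is a compositional equivalence relation. Bisimilarity is one.

Prefixing, renaming, and choice or parallel composition with a fixed process are contexts up to
bisimilarity. Conversely, every context can be built from CSP parallel composition and relational
renaming with auxiliary actions. To do so, rename each action $d$ of $P$ to all labels $d/c$, synchronise
with $K$ on these labels, and rename $\alpha/c$ to $c$.

We use prefix and sum notation for contexts too. The context $\Id$ has a loop $c/c$ for each $c$, so
$\Id[P]\sim P$. A process $Q$ is regarded as the context with labels $\eps/c$ in place of $c$, so
$Q[P]\sim Q$.

\section{The Two-Dimensional $\mu$-Calculus}
\label{sec:logic}

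A formula of order 0 and dimension 2 in the logic of \cite{LLV} has only variables of ground type. After
$\beta$-reduction it is therefore generated by the grammar of $\Lmu$,
\[
\Phi\ ::=\ \top\mid X\mid\neg\Phi\mid\Phi\wedge\Phi\mid\may{c}_1\Phi\mid\may{c}_2\Phi\mid\mu X.\Phi ,
\]
where bound variables occur positively. Formulas are evaluated at pairs of processes, and $\may{c}_i$
performs a $c$-transition in component $i$. Thus $\Phi$ is an ordinary $\mu$-calculus formula over the
asynchronous \emph{product} of two LTS \cite{LL}. A relation is \emph{definable} if it equals
$\{(P,Q):(P,Q)\models\Phi\}$ for a closed $\Phi$. Membership in such a relation is unaffected when a
component is replaced by a bisimilar process. Its converse is defined by the formula
$\Phi[1\leftrightarrow2]$, in which the indices are exchanged.

\begin{proposition}
\label{prop:easy}
Every $\lesssim_n$ is definable and compositional, and so is its kernel.
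\end{proposition}

\begin{proof}
The complement of $\lesssim_0$ is defined by $\Psi_0=\bot$ in the plain case and by
$\Psi_0=\bigvee_c(\may{c}_1\top\wedge[c]_2\bot)$ in the ready case. The complement of $\lesssim_{n+1}$ is
defined by an instance of the simulation template of \cite{LLV}:
\[
\Psi_{n+1}\ =\ \mu X.\ \Psi_n[1\leftrightarrow2]\vee\bigvee_{c}\may{c}_1[c]_2X .
\]
The relation $\lesssim_0$ is compositional because $I(K[P])$ depends monotonically on $I(P)$. If
$\lesssim_n$ is compositional then the pairs $(K[P],K[Q])$ with $P\lesssim_{n+1}Q$ form a simulation
inside its converse. Both properties pass to converses and intersections.
\end{proof}

Given a closed formula $\Phi$, put it into negation normal form and take its Fischer--Ladner closure,
which is a finite set of closed formulas. The \emph{type} $\tp(P,Q)$ is the set of those among them that
hold at $(P,Q)$. We need the following standard locality property.

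\begin{lemma}
\label{lem:local}
Let $V$ be a set of states of a product. The types of the states in $V$ are determined by the transitions
inside $V$ together with, for each state in $V$ and each modality, the set of types of its successors
outside $V$.
\end{lemma}

\begin{proof}
Consider the model-checking parity game \cite{Sti}, whose positions consist of a state and a formula of
the closure. Make every position over a state outside $V$ terminal, and award it to the player who wins
from it. No winner changes, because the parity condition ignores finite prefixes. The given data
determine the new game up to duplication of terminal positions.
\end{proof}

\section{Formulas as Pairs of Processes}
\label{sec:pairs}

We use pairs $g=(G,B)$ of processes as truth values, with $G$ for true and $B$ for false. For a
Hennessy--Milner formula $\varphi$, write $\varphi\red g$ if there is a context $K$ such that
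$K[P]\sim G$ for all $P\models\varphi$, and $K[P]\sim B$ for all other $P$. Likewise, write
$(G,B)\red(G',B')$ if some context $K$ satisfies $K[G]\sim G'$ and $K[B]\sim B'$. A definable
compositional relation that contains $g$ contains every $g'$ with $g\red g'$.

We need three operations on pairs. They are variants of the gadgets by which Boolean circuits are encoded
in equivalence problems \cite{BGS,SJ}.
\begin{align*}
\overline{g}&=(B,\ G),\qquad\qquad \Diamond g=(a.B+a.G,\ a.B),\\
\E g&=\big(B^*+a.(a.G+b.G),\ B^*\big),\\
\text{where } B^*&=a.(a.B+b.B)+a.(a.G+b.B)+a.(a.B+b.G).
\end{align*}
Let $g_0=(0,a.0)$ in the plain case and $g_0=(a.0,0)$ in the ready case. Put $g_{0,k}=g_0$ and
$g_{n+1,k}=\E^k\,\overline{g_{n,k}}$.

\begin{lemma}
\label{lem:switch}
If $\varphi\in\HM_n$ then $\varphi\red g_{n,k}$ for all sufficiently large $k$.
\end{lemma}

\begin{proof}
The constant context $G$ shows $\top\red(G,B)$. Clearly $\varphi\red g$ implies
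$\neg\varphi\red\overline g$. Suppose that $K_i$ witnesses $\varphi_i\red g$ for $i=1,2$, and consider
\[
B^*+(\alpha/a).\big((\eps/a).K_1+(\eps/b).K_2\big).
\]
Each successor contributed by the second summand is bisimilar to $a.G+b.G$ if the argument then satisfies
$\varphi_1\wedge\varphi_2$, and to a successor of $B^*$ otherwise. So this context witnesses
$\varphi_1\wedge\varphi_2\red\E g$ for $\alpha=\eps$, and $\may{c}(\varphi_1\wedge\varphi_2)\red\E g$ for
$\alpha=c$. Taking $\varphi_2=\top$ also gives $\varphi_1\red\E g$ and $\may{c}\varphi_1\red\E g$.

Now use induction on $n$. For $n=0$ the plain case is vacuous, and the context $(c/a).0$ settles the ready
case. A formula $\varphi\in\HM_{n+1}$ is built by conjunctions and diamonds from $\top$ and finitely many
$\neg\psi$ with $\psi\in\HM_n$. For large $k$ all of these reduce to $\overline{g_{n,k}}$. If $k$ is also at
least the height of $\varphi$, the rules above give $\varphi\red\E^k\,\overline{g_{n,k}}$.
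\end{proof}

A \emph{linear operator} is a finite composition of $\Diamond$ and $g\mapsto\overline g$. If $K$ witnesses
$g\red g'$ then it also witnesses $\overline g\red\overline{g'}$, and $(a/a).K$ witnesses
$\Diamond g\red\Diamond g'$. Hence, for every linear operator $\pi$,
\begin{equation}
\label{eq:mono}
g\red g'\quad\text{implies}\quad\pi g\red\pi g'.
\end{equation}

\section{Eliminating Conjunctions}
\label{sec:elim}

We show that a definable compositional relation which contains $\pi\E g$ also contains $\pi\Diamond^jg$
for some $j$. Compositionality obliges the relation to tolerate a new branch whose behaviour is the union
of two existing branches. A formula of dimension two cannot verify such unions when there are many of
them. So it also tolerates a new branch that has some new behaviour.

Throughout Sects.~\ref{sec:fam}--\ref{sec:hide} we fix a pair $g=(G,B)$, a linear operator $\pi$ and a
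closed formula $\Phi$.

\subsection{Families of Languages as Processes}
\label{sec:fam}

For $F\subseteq\{a,b\}^M$ define a process $D_F$ by recursion on $M$. For $M=0$ let
$(D_{\{\eps\}},D_\emptyset)=\Diamond g$. For $M>0$ let
\[
D_F=a.D_{a^{-1}F}+b.D_{b^{-1}F},\qquad\text{where } c^{-1}F=\{u: cu\in F\}.
\]
Equal residual languages at the same depth are represented by one state.

An \emph{instance} $\II=(\FF,\ZZ)$ consists of two finite lists of subsets of $\{a,b\}^M$, for some $M$,
with $\emptyset$ in $\FF$. The entries of the lists are its \emph{members}. Let
\[
Q_\II=\sum_{F\in\FF}a.D_F,\qquad P_\II=Q_\II+\sum_{Z\in\ZZ}a.D_Z .
\]
The instance is \emph{covered} if every member of $\ZZ$ is the union of two members of $\FF$. It is
\emph{exposed} if some word belongs to a member of $\ZZ$ and to no member of $\FF$.

\begin{lemma}
\label{lem:inst}
If $\II$ is covered then $\E g\red(P_\II,Q_\II)$. If $\II$ is exposed then
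$(P_\II,Q_\II)\red\Diamond^{M+2}g$.
\end{lemma}

\begin{proof}
For $X,Y\subseteq\{a,b\}^M$ define a context $K_{X,Y}$ as follows. It starts with the complete binary tree
of depth $M$ with labels $\eps/a$ and $\eps/b$. The leaf reached by the word $u$ has the summand
$(\eps/a).B$. It also has $(a/a).\Id$ if $u\in X$, and $(b/a).\Id$ if $u\in Y$. Up to bisimilarity,
$K_{X,Y}$ maps
\[
a.B+b.B,\quad a.G+b.B,\quad a.B+b.G,\quad a.G+b.G
\qquad\text{to}\qquad D_\emptyset,\quad D_X,\quad D_Y,\quad D_{X\cup Y}.
\]
If $\II$ is covered, write each $Z\in\ZZ$ as $X_Z\cup Y_Z$ with $X_Z,Y_Z\in\FF$. The context
$Q_\II+\sum_Z(a/a).K_{X_Z,Y_Z}$ then proves the first claim.

Now let the word $u$ expose $\II$. Write $au=c_{M+1}\cdots c_1$ and $(G_j,B_j)=\Diamond^jg$. Put $K_1=\Id$
and $K_{j+1}=(\eps/a).B_j+(c_j/a).K_j$. Suppose that every $c_j\cdots c_1$-derivative of a process $P$ is
$G_1$ or $B_1$. By induction on $j$, we have $K_{j+1}[P]\sim G_{j+1}$ if one of them is $G_1$, and
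$K_{j+1}[P]\sim B_{j+1}$ if all of them are $B_1$. The first case applies to $P_\II$ and the second to
$Q_\II$, with $j=M+1$.
\end{proof}

\subsection{What a Formula Can See}

Call $\II$ \emph{accepted} if $\pi(P_\II,Q_\II)\models\Phi$. The LTS of this pair consists of a copy of
$D_F$ for each member $F$ and a set $\Top$ of further states, namely $P_\II$, $Q_\II$ and two states for
each $\Diamond$ in $\pi$. We identify $\Top$ across instances. Only the transitions leaving it depend on
$\II$.

For $F,F'\subseteq\{a,b\}^M$, the \emph{view} that $F$ has of $F'$ is the tuple
\[
v_F(F')=\big(\tp(x,D_{F'}),\ \tp(D_{F'},x)\big)_{x\text{ a state of }D_F}.
\]
It does not depend on an instance. If there are $C$ types and $D_F$ has $W$ states, then $v_F$ takes at
most $C^{2W}$ values.

\begin{lemma}
\label{lem:profile}
There is a number $p$, depending only on $\Phi$ and $\pi$, such that every member of every instance can be
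assigned one of $p$ \emph{profiles} with the following properties.
\begin{enumerate}
\item The profile of a member $F$ of $(\FF,\ZZ)$ is determined by $F$, the list it belongs to, and the
sets $\{v_F(F'):F'\in\FF\}$ and $\{v_F(Z):Z\in\ZZ\}$.
\item Whether an instance is accepted is determined by the set of profiles of its members.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the profile of $F$ record its list and the types $\tp(D_F,y)$ and $\tp(y,D_F)$ for all $y\in\Top$.

For (1), apply Lemma~\ref{lem:local} to the set of pairs $(x,y)$ with $x$ a state of $D_F$ and $y\in\Top$.
The only transitions leaving this set lead from $(x,Q_\II)$ to $(x,D_{F'})$ for $F'$ in $\FF$, and from
$(x,P_\II)$ to $(x,D_{F'})$ for $F'$ in $\FF$ or $\ZZ$. The two sets of views determine the sets of types
reached. The pairs $(y,x)$ are treated symmetrically.

For (2), apply Lemma~\ref{lem:local} to $\Top\times\Top$. The transitions leaving it lead to pairs
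$(D_F,y)$ and $(y,D_F)$. The profiles give their types and tell which members are successors of $Q_\II$.
\end{proof}

\begin{remark}
\label{rem:copy}
From here on we use only Lemma~\ref{lem:profile} and invariance under bisimilarity to obtain the lower
bound. Both remain true if $\Lmu$ is extended by operators that swap or copy components, as in
\cite{Otto,Lan}. These add transitions from $(x,y)$ to $(y,x)$, $(x,x)$ and $(y,y)$ to the product, and
profiles have to be defined differently.

Let $V_F$ be the set of pairs with one component in $D_F$ and the other in $\Top$, with the transitions
between them. Add unary predicates that record the list of $F$, the position and name of the component in
$\Top$, whether the other component is the root, and, for each modality, the types of the successors that
have no component in $\Top$. The data in (1) determine this structure. All transitions between the $V_F$
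and $\Top\times\Top$ can be read off the predicates. By the proof of Lemma~\ref{lem:local}, acceptance is
therefore expressed by a fixed monadic second-order sentence, of quantifier rank $q$ say, over the
disjoint union of the $V_F$ and a fixed structure naming the elements of $\Top\times\Top$. Take the
rank-$q$ theory of $V_F$ as the profile of $F$. The rank-$q$ theory of a disjoint union is determined by
those of its summands \cite{Mak}. Multiplicities do not matter, since repeating a member changes neither
the profiles nor acceptance. This gives (2).
\end{remark}

\subsection{Hiding a Word}
\label{sec:hide}

We need the usual entropy bound for one-way communication, cf.\ \cite{BJKS}. Let $\Omega$ be a set with
$N$ elements and $S\subseteq\Omega$. Let $U_S$ be the random set that contains $\Omega\setminus S$, and
contains each element of $S$ independently with probability $\frac12$. For a function $f$ on the subsets
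of $\Omega$, let $\delta(f,S,w)$ be the total variation distance between the distributions of
$f(U_S\setminus\{w\})$ and $f(U_S\cup\{w\})$.

\begin{lemma}
\label{lem:entropy}
If $f$ takes at most $2^h$ values then $\frac1N\sum_{w\in S}\delta(f,S,w)\le\sqrt{2h/N}$.
\end{lemma}

\begin{proof}
For $w\in S$ let $J_w$ be the mutual information between $f(U_S)$ and the bit ``$w\in U_S$''. These bits
are independent, so $\sum_wJ_w$ is at most the entropy of $f(U_S)$, hence at most $h$. The two conditional
distributions of $f(U_S)$ are each at distance $\delta(f,S,w)/2$ from their mean. Pinsker's inequality
gives $J_w\ge\delta(f,S,w)^2/2$. The claim follows by Cauchy--Schwarz.
\end{proof}

\begin{lemma}
\label{lem:fool}
If all covered instances are accepted, then some exposed instance is accepted.
\end{lemma}

\begin{proof}
Fix $\ell$ such that $r=2^\ell\ge20p$. Let $m$ be large, $\Omega=\{a,b\}^m$, $N=2^m$ and $M=\ell+m$.
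Asymptotic notation refers to $m\to\infty$.

\medskip\noindent\emph{The instances.}
A \emph{configuration} is a quadruple $(A_1,A_2,A_3,A_4)$ of subsets of $\Omega$. We always put
$A_0=\Omega$. Given a configuration for each $\beta\in\{a,b\}^\ell$, we form an instance by putting
$\beta A_0$ into $\ZZ$ and $\beta A_1,\dots,\beta A_4$ into $\FF$. These five members form the
\emph{block} $\beta$. The only other member is the obligatory $\emptyset$.

Each $D_{\beta A}$ has $O(N/m)$ states, by the usual count of residuals \cite{CP}. Indeed, for $j\le m$
there are at most $\min(2^{m-j}+1,\,2^{2^j})$ residuals with words of length $j$. Use the second bound for
$j\le\log_2m-1$ and the first one otherwise. The prefix $\beta$ and the processes $G,B$ add a constant
number of states. Consequently every function $v_{\beta A}$ takes $2^{O(N/m)}$ values.

\medskip\noindent\emph{Random configurations.}
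The distribution $\nu$ is defined as follows. Choose $w\in\Omega$ uniformly and put it into none of
$A_1,\dots,A_4$. Put every other word into $A_1$ only, into $A_2$ only, or into both, with probability
$\frac13$ each. Do the same for $A_3,A_4$. All these choices are independent. Thus
\[
A_1\cup A_2=A_3\cup A_4=\Omega\setminus\{w\}.
\]
The distributions $\nu_2$ and $\nu_4$ arise from $\nu$ by adding $w$ to $A_2$ and to $A_4$ respectively.
Let $\bar\nu=(\nu_2+\nu_4)/2$. An instance is covered if all its blocks are drawn from $\bar\nu$, and
exposed if one is drawn from $\nu$.

\medskip\noindent\emph{Choosing a block.}
Call a block \emph{redundant} in an instance if the profile of each of its members is also the profile of
a member outside the block. A block that is not redundant has a profile to itself, so there are at most
$p$ such blocks. Draw all $r$ blocks independently from $\bar\nu$. Then some block $\beta$ fails to be
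redundant with probability at most $p/r\le\frac1{20}$. By averaging, we can fix the configurations of all
other blocks, in the support of $\bar\nu$, such that this bound still holds.

Let $\mathcal O$ be the list of members outside the block $\beta$, which is now fixed. Let $\II(\kappa)$
be the instance in which $\beta$ has the configuration $\kappa$. Call $\kappa$ \emph{good} if
$\II(\kappa)$ is covered and $\beta$ is redundant in it. Under each of $\nu_2$ and $\nu_4$, a
configuration is good with probability at least $\frac9{10}$.

\medskip\noindent\emph{Observations.}
For $A,A'\subseteq\Omega$, let $f_A(A')$ be the tuple of the views $v_F(\beta A')$, where $F$ ranges over
$\beta A$ and the members of $\mathcal O$. Since $r$ is constant, every $f_A$ takes at most $2^h$ values,
where $h=O(N/m)$. For $0\le i\le4$ put
\[
\obs_i(\kappa)=\big(A_i,\ f_{A_i}(A_1),\dots,f_{A_i}(A_4)\big).
\]
By Lemma~\ref{lem:profile}(1), $\obs_i(\kappa)$ determines the profiles in $\II(\kappa)$ of the member
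$\beta A_i$ and of all members of $\mathcal O$.

We claim that for $i\in\{0,1,2\}$ the distributions of $\obs_i$ under $\nu$ and under $\nu_4$ are at
distance $o(1)$. The tuple $(w,A_1,A_2,A_3)$ has the same distribution in both cases, so we condition on
it. The observation then depends only on $f_{A_i}(A_4)$. With $S=A_3\cup\{w\}$, the set $A_4$ is
distributed as $U_S\setminus\{w\}$ under $\nu$ and as $U_S\cup\{w\}$ under $\nu_4$. The distance is
therefore at most the expectation of $\delta(f_{A_i},A_3\cup\{w\},w)$.

To bound this, choose $A$, $S$ and $w$ independently. Here $w$ is uniform, and $A$ and $S$ contain each
word independently with probability $\frac23$, except that $A=\Omega$ if $i=0$. The triple
$(A_i,A_3\cup\{w\},w)$ is distributed as $(A,S,w)$ conditioned on the event that $w\in S$ and, if
$i\ne0$, $w\notin A$. This event has probability at least $\frac29$. By Lemma~\ref{lem:entropy} the
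expectation is at most
\[
\frac92\cdot\mathbb{E}_{A,S}\Big[\frac1N\sum_{w\in S}\delta(f_A,S,w)\Big]
\ \le\ \frac92\sqrt{2h/N}\ =\ o(1).
\]
This proves the claim. By symmetry it also holds for $i\in\{3,4\}$ with $\nu_2$ in place of $\nu_4$.

\medskip\noindent\emph{The exposed instance.}
Draw $\kappa$ from $\nu$. For each $i$, with probability at least $\frac9{10}-o(1)$ there is a good
$\kappa_i$ with $\obs_i(\kappa_i)=\obs_i(\kappa)$. For large $m$ we can thus fix one $\kappa$ in the support
of $\nu$ for which good $\kappa_0,\dots,\kappa_4$ of this kind all exist.

The members of $\mathcal O$ have the same profiles in $\II(\kappa)$ as in every $\II(\kappa_i)$. Let $\Pi$
be the set of these profiles. The member $\beta A_i$ has the same profile in $\II(\kappa)$ as in
$\II(\kappa_i)$, and this profile lies in $\Pi$ because $\kappa_i$ is good. Hence the set of all profiles
of $\II(\kappa)$ is $\Pi$. The same is true of $\II(\kappa_0)$, which is covered and so accepted. By
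Lemma~\ref{lem:profile}(2), the exposed instance $\II(\kappa)$ is accepted.
\end{proof}

\subsection{The Coarsest Definable Congruences}

\begin{proposition}
\label{prop:elim}
Let $R$ be definable and compositional, $\pi$ a linear operator and $g$ a pair of processes. If
$\pi\E g\in R$ then $\pi\Diamond^jg\in R$ for some $j$.
\end{proposition}

\begin{proof}
Let $\Phi$ define $R$. By Lemma~\ref{lem:inst} and \eqref{eq:mono}, all covered instances are accepted.
Lemma~\ref{lem:fool} gives an exposed instance with $\pi(P_\II,Q_\II)\in R$. Applying
Lemma~\ref{lem:inst} and \eqref{eq:mono} again yields $\pi\Diamond^{M+2}g\in R$.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $R$ be a compositional relation on finite-state processes over at least two actions, and let $R$ be
definable in $\Lmu$. Let $n\ge1$, in either the plain or the ready hierarchy. If $R$ preserves the
conjunction-free formulas of $\HM_n$, then $R\subseteq{\lesssim_n}$.
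\end{theorem}

\begin{proof}
Otherwise there are $(P,Q)\in R$ and $\varphi\in\HM_n$ with $P\models\varphi$ and $Q\not\models\varphi$.
By Lemma~\ref{lem:switch}, $R$ contains $g_{n,k}$ for some $k$. In the expression for this pair, the
operations outside the outermost $\E$ form a linear operator. So Proposition~\ref{prop:elim} replaces this
$\E$ by a power of $\Diamond$. After $nk$ such steps we find that $R$ contains a pair $e_n$, where
$e_0=g_0$ and $e_{i+1}=\Diamond^{j_i}\,\overline{e_i}$ for suitable numbers $j_i$.

Say that $\sigma$ \emph{separates} $(G,B)$ if $G\models\sigma$ and $B\not\models\sigma$. If $\sigma$
separates $g$, then $\may{a}\sigma$ separates $\Diamond g$ and $\neg\sigma$ separates $\overline g$. The
pair $\overline{g_0}$ is separated by $\may{a}\top$ in the plain case and by $\neg\may{a}\top$ in the ready
case. In each case this formula lies in $\HM_1$. By induction, $e_n$ is separated by a conjunction-free
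formula of $\HM_n$. Then $R$ does not preserve this formula, a contradiction.
\end{proof}

In particular, the simulation preorder is the largest definable compositional relation inside trace
inclusion. For equivalences we obtain the answer announced in the introduction.

\begin{corollary}
\label{cor:table}
In each row of Fig.~\ref{fig:main}, the relation on the right is the largest definable compositional
relation contained in any of the equivalences on the left. In particular it is the coarsest definable
congruence contained in them.
\end{corollary}

\begin{proof}
The relations on the right are definable congruences by Proposition~\ref{prop:easy}, and they are known to
be contained in those on the left \cite{vG01,AFGI}. Let $R$ be a definable compositional relation inside
an equivalence on the left. Its converse is another one. So it suffices to verify the hypothesis of
Theorem~\ref{thm:main}, and to apply the theorem to both.

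By induction on $n$, $n$-nested trace equivalence preserves the conjunction-free formulas of the plain
$\HM_n$. This settles the last row, and with $n=1,2$ also the first and the third.

In the second row $R$ lies inside completed trace equivalence. The conjunction-free formulas of the ready
$\HM_1$ are $\may{t}\top$ and $\may{t}\neg\may{c}\top$ for $t=c_1\cdots c_j\in\Act^*$. The former are
clearly preserved. For the latter let $K=(c_1/c_1)\cdots(c_j/c_j).(c/c).0$. Then
$P\models\may{t}\neg\may{c}\top$ iff $t$ is a completed trace of $K[P]$, so compositionality gives
preservation.
\end{proof}

Compositionality cannot be dropped. Completed simulation equivalence is definable \cite{LLV} and lies
inside completed trace equivalence, but it is strictly coarser than ready simulation equivalence
\cite{vG01}.

\section{Polynomial-Time Congruences}
\label{sec:ptime}

We now show that definability cannot be replaced by decidability in polynomial time. In this section
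$\lesssim_n$ refers to the plain hierarchy.

The lower bound exploited unions that a formula cannot verify, so we build a relation that verifies them.
As in Etessami's multipebble simulations \cite{Ete}, a process is matched by a set of at most $k$
processes. Those simulations are not transitive in general \cite{Ete,CM}. We obtain transitivity by two
changes. A successor that has already been matched may be used to match its siblings, which resembles
reasoning up to congruence \cite{BP}. In addition, we require a simulation in the opposite direction.

For a set $S$ of processes let $\suc_c(S)$ be the set of their $c$-successors, and let $T(S)$ be the union
of their trace sets. Fix $k\ge1$. Let $\cov_k$ be the largest relation between processes and nonempty sets
of at most $k$ processes that satisfies the following monotone condition.
\begin{itemize}
\item[$(*)$] If $P\cov_kS$ and $c\in\Act$, then the $c$-successors of $P$ can be listed as
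$P_1,\dots,P_l$ such that for each $j$ there is
$S_j\subseteq\suc_c(S)\cup\{P_1,\dots,P_{j-1}\}$ with $P_j\cov_kS_j$.
\end{itemize}
Let $\sqsubseteq_k$ be the largest simulation all of whose pairs $(P,Q)$ satisfy $Q\cov_k\{P\}$, and let
$\approx_k$ be its kernel.

\begin{lemma}
\label{lem:cov}
Let $S,S'$ be nonempty sets of at most $k$ processes.
\begin{enumerate}
\item If $P\cov_kS$ then $T(P)\subseteq T(S)$. The converse holds if at most $k$ states are reachable from
$S$.
\item If $P\lesssim_1Q$ then $P\cov_k\{Q\}$. If $P\cov_kS$ and every element of $S$ is simulated by an
element of $S'$, then $P\cov_kS'$.
\item If $P\cov_kS$ then $K[P]\cov_kK[S]$ for every context $K$, where $K[S]=\{K[Q]:Q\in S\}$.
\item If $P\cov_kS$ and $P\sqsubseteq_kQ$ then $Q\cov_kS$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Use induction on the length of a trace. For a trace $ct$, an inner induction on $j$ shows that
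$t\in T(P_j)$ implies $t\in T(\suc_c(S))$. For the converse, take all pairs $(P',S'')$ with
$T(P')\subseteq T(S'')$ and $S''$ a nonempty set of states reachable from $S$. They satisfy $(*)$ with
$S_j=\suc_c(S'')$.

(2) The pairs $(P,\{Q\})$ with $P\lesssim_1Q$ clearly satisfy $(*)$. So do the pairs $(P,S')$ described in
the second claim. Keep the list, and replace each element of $S_j\cap\suc_c(S)$ by an element of
$\suc_c(S')$ that simulates it.

(3) The pairs $(K[P],K[S])$ with $P\cov_kS$ satisfy $(*)$. A transition $K\tr{\eps/c}K'$ gives the
successor $K'[P]$, which is matched by $K'[S]$. A transition $K\tr{d/c}K'$ gives the successors $K'[P_j]$,
where $P_1,P_2,\dots$ is the list for $d$. They are listed in this order, omitting repetitions, and
matched by the sets $K'[S_j]$.

(4) Let $\mathcal C$ consist of all $(Q,S)$ such that $P\cov_kS$ and $P\sqsubseteq_kQ$ for some $P$. It
contains $\cov_k$, since $\sqsubseteq_k$ is reflexive by (2). We show that $\mathcal C$ satisfies $(*)$.
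Fix such $P,Q,S$ and an action $c$. Let $\mathcal D$ be the least set of $c$-successors of $Q$ that
contains a $c$-successor $Q'$ whenever $(Q',S'')\in\mathcal C$ for some
$S''\subseteq\suc_c(S)\cup\mathcal D$. It suffices to show that $\mathcal D$ contains them all. For each
$c$-successor $P'$ of $P$ choose a $c$-successor $\rho(P')$ of $Q$ with $P'\sqsubseteq_k\rho(P')$.

First take the list $P_1,P_2,\dots$ and the sets $S_j$ for $P\cov_kS$. We show $\rho(P_j)\in\mathcal D$ by
induction on $j$. Replace every earlier $P_i$ in $S_j$ by $\rho(P_i)$. The resulting set $S_j'$ lies in
$\suc_c(S)\cup\mathcal D$, and $P_j\cov_kS_j'$ by (2). Hence $(\rho(P_j),S_j')\in\mathcal C$ and
$\rho(P_j)\in\mathcal D$.

Next take the list $Q_1,Q_2,\dots$ for $Q\cov_k\{P\}$. We show $Q_j\in\mathcal D$ by induction on $j$. In
the set that matches $Q_j$, replace every $c$-successor $P'$ of $P$ by $\rho(P')$. The resulting set lies
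in $\mathcal D$, and it still matches $Q_j$ by (2). Hence $Q_j\in\mathcal D$.
\end{proof}

\begin{theorem}
\label{thm:chain}
For each fixed $k$, the relation $\sqsubseteq_k$ is a compositional preorder and $\approx_k$ is a
congruence. Both are decidable in polynomial time. The congruence $\approx_2$ is strictly coarser than
2-nested simulation equivalence. The chain ${\approx_2}\subseteq{\approx_3}\subseteq\cdots$ has trace
simulation equivalence as its union, and so lies inside possible-futures equivalence.
\end{theorem}

\begin{proof}
We use the four parts of Lemma~\ref{lem:cov}. By (2), $\sqsubseteq_k$ contains $\lesssim_2$ and is
reflexive. Its composition with itself is a simulation. If $P\sqsubseteq_kQ\sqsubseteq_kQ'$ then
$Q\cov_k\{P\}$, so $Q'\cov_k\{P\}$ by (4). This proves transitivity. The pairs $(K[P],K[Q])$ with
$P\sqsubseteq_kQ$ form a simulation, so (3) gives compositionality.

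On an LTS with $s$ states there are at most $s^{k+1}$ candidate pairs for $\cov_k$. Condition $(*)$ can be
tested by building the list greedily. Hence $\cov_k$, and then $\sqsubseteq_k$, are computed by greatest
fixpoint iteration in polynomial time.

The relations grow with $k$. By (1), each $\sqsubseteq_k$ is a simulation that relates only trace
equivalent processes. Also by (1), every such simulation on a finite LTS is contained in $\sqsubseteq_k$
for large $k$. This identifies the union.

Finally let
\[
Q_0=a.a.0+a.b.0,\qquad P_0=Q_0+a.(a.0+b.0).
\]
We have $a.0+b.0\cov_2\{a.0,\,b.0\}$, hence $P_0\cov_2\{Q_0\}$, hence $Q_0\sqsubseteq_2P_0$. The processes
$a.P_0+a.Q_0$ and $a.P_0$ simulate each other, with successors matched inside $\sqsubseteq_2$. By (2) they
are related by $\approx_2$. They are not 2-nested simulation equivalent, since this would require
$P_0\lesssim_1Q_0$.
\end{proof}

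The same example shows that the converse of $\sqsubseteq_2$ is a polynomial-time compositional preorder
inside trace inclusion that is not contained in the simulation preorder. So the polynomial-time analogue
of Theorem~\ref{thm:main} already fails for $n=1$.

\begin{corollary}
For $k\ge2$, the congruence $\approx_k$ is not definable in $\Lmu$. Unless
$\mathrm{PTIME}=\mathrm{PSPACE}$, there is no coarsest polynomial-time congruence inside possible-futures
equivalence.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:chain} and Corollary~\ref{cor:table}. A coarsest congruence
$\equiv$ as in the second claim would contain every $\approx_k$, and therefore trace simulation
equivalence. Given $P$ and $Q$, consider $a.(P+Q)+a.Q$ and $a.(P+Q)$. If $T(P)\subseteq T(Q)$ they are
trace simulation equivalent. Otherwise $(a,T(Q))$ is a possible future of the first only. Thus $\equiv$
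would decide trace inclusion, which is PSPACE-hard over two actions \cite{KS,KRS}.
\end{proof}

\section{Conclusion and Further Work}
\label{sec:concl}

The simulation template of \cite{LLV} is optimal for compositional reasoning at order 0 and dimension 2.
For each trace-like equivalence considered there, some instance of the template subsumes every sound
compositional relation definable in this fragment. By Remark~\ref{rem:copy}, operators that swap or copy
components do not change this.

Together with further dimensions they do. Otto's theorem \cite{Otto}, stated for queries of any arity in
\cite{BKL}, says that the polyadic $\mu$-calculus defines all bisimulation-invariant polynomial-time
queries. These include $\approx_2$. We do not know the least dimension at which Fig.~\ref{fig:main}
fails. Our proof does not reach dimension three, where a view would record a type for each pair of states
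and could contain more than $N$ bits.

We have determined the coarsest definable congruences under the stated soundness requirements, but have
not classified all definable congruences. We also leave open whether similar results hold for
equivalences that abstract from internal actions.

\appendix
\section{Definitions of Process Equivalences}

\noindent\textbf{Trace and completed trace equivalence.}
Trace equivalence is equality of the sets $T(P)$. A trace $t$ of $P$ is \emph{completed} if some
$t$-derivative of $P$ has no transitions. Completed trace equivalence requires the same traces and the
same completed traces.

\medskip\noindent\textbf{Failures, readiness, failure trace and ready trace equivalence.}
These are defined in \cite{vG01}. We use only that each of them contains ready simulation equivalence and
is contained in completed trace equivalence.

\medskip\noindent\textbf{Nested trace and possible-futures equivalence.}
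All processes are 0-nested trace equivalent. Two processes are $(n+1)$-nested trace equivalent if, for
every $t\in\Act^*$, each $t$-derivative of either is $n$-nested trace equivalent to a $t$-derivative of
the other. Level 1 is trace equivalence. Level 2 is possible-futures equivalence, i.e.\ equality of the
sets of \emph{possible futures} $\{(t,T(P')):P\tr{t}P'\}$.

\medskip\noindent\textbf{Simulation and trace simulation.}
A relation $R$ is a \emph{simulation} if, for every $(P,Q)\in R$, each $c$-successor of $P$ is related by
$R$ to some $c$-successor of $Q$. Trace simulation equivalence \cite{FGPR} is the kernel of the largest
simulation contained in trace equivalence. Such a simulation matches each $t$-derivative by a trace
equivalent one, so this equivalence is contained in possible-futures equivalence.

\end{document}
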